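# Condition Numbers of Combinatorial Preconditioners by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the result of Möllenhoff, Ye, Wu and Cremers that suitable forest decompositions of a graph yield optimally conditioned preconditioners. Their exact condition numbers for commuting forests, nested forests and chains all follow from one counting rule, which gives the entire spectrum. Each of their two lower bounds follows from a pair of test vectors. For grids, the argument works in every dimension and improves the stated constant.

## 1 Introduction

Total-variation problems on a graph $\mathcal G=(\mathcal V,\mathcal E,\omega)$ with positive edge weights are often solved in the saddle-point form

$$\max_{p\in\mathbb R^{\mathcal E}}\min_{u\in\mathbb R^{\mathcal V}}\; G(u)-F^*(p)+\langle Ku,p\rangle .$$

The functions $F$ and $G$ are convex, $K=\operatorname{diag}(\omega)\nabla$, and $(\nabla u)_e=u_i-u_j$ for each arbitrarily oriented edge $e=(i,j)$. A proximal algorithm can be preconditioned by measuring its dual steps in the metric of a matrix $T$.

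Pock and Chambolle [1] studied diagonal choices of $T$. Möllenhoff, Ye, Wu and Cremers [2] built a block diagonal $T$ from a partition of the edges into forests. Their main result is spread over four theorems: a lower bound for two-part partitions, a criterion for attaining it, a formula for nested forests, and an application to grids. The same authors later adapted the nested-forest formula to active sets [3, Theorem 5], again by bounding each extreme eigenvalue and showing that the bound is attained. These are the simplest earlier proofs we know of.

The ideas used here are classical in other settings. Splitting a space according to nested or crossed partitions is the basis of the analysis of variance; see Tjur [4]. On a product set, this is the Hoeffding or Efron–Stein decomposition [5, 6]. The linear test vector on a path appears in Spielman's notes [7], and the alternating test vector on a bipartite graph is standard. No result from these works is assumed.

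In this note we use these ideas to prove all four theorems of [2], keeping their numbering. Section 2 recalls the condition number, Section 3 contains the proofs, and Section 4 compares them with the earlier ones.

## 2 Preconditioner and Condition Number

Following [2], we measure the quality of $T$ by $\kappa(T^{-1/2}K)$, where

$$\kappa(A)=\frac{\sigma_{\max}(A)}{\sigma_{\min>0}(A)}$$

is the ratio of the extreme positive singular values of $A\ne0$. By the singular value decomposition, $\kappa(A)^2=\kappa(A^\top A)$ and

$$\kappa(A)\ \ge\ \frac{\|Az\|}{\|z\|}\cdot\frac{\|u\|}{\|Au\|}\qquad\text{whenever } z\neq0,\ \ 0\ne u\perp\ker A. \tag{1}$$

## 3 Combinatorial Preconditioners

Section 3.1 treats abstract partitions. Section 3.2 turns to the two constructions of [2].

### 3.1 Graph Partitioning and the Counting Rule

Fix a partition $\mathcal E=\mathcal E_1\sqcup\dots\sqcup\mathcal E_L$ into nonempty sets. Let $\nabla_l$ and $K_l$ consist of the rows of $\nabla$ and $K$ indexed by $\mathcal E_l$. The preconditioner of [2] is

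$$T=\operatorname{diag}(K_1K_1^\top,\dots,K_LK_L^\top).$$

If every part is a forest, then the rows of each $K_l$ are independent and $T$ is invertible. Otherwise, inverses are read as pseudoinverses.

Put $U_l=\operatorname{ran}\nabla_l^\top=\operatorname{ran}K_l^\top$ and $U=\operatorname{ran}\nabla^\top=U_1+\dots+U_L$. The orthogonal projection onto $U_l$ is $\Pi_l=K_l^\top(K_lK_l^\top)^{-1}K_l$. As in [2], block multiplication gives

$$\kappa(T^{-1/2}K)^2=\kappa(\Pi),\qquad \Pi:=K^\top T^{-1}K=\Pi_1+\dots+\Pi_L. \tag{2}$$

Since $\langle v,\Pi v\rangle=\sum_l\|\Pi_lv\|^2$, we have $\ker\Pi=U^\perp$.

Say that $v$ has *degree* $k$ if it lies in $k$ of the spaces $U_1,\dots,U_L$ and is orthogonal to the other $L-k$. Then $k$ terms of (2) fix $v$ and the rest annihilate it, so $\Pi v=kv$. Any spanning family of such vectors contains an eigenbasis, which proves the following.

> **Counting rule.** If $\mathbb R^{\mathcal V}$ is spanned by nonzero vectors that each have a degree, then the eigenvalues of $\Pi$ are exactly those degrees.

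We begin with the lower bound that gives "optimal" its meaning.

**Theorem 1.** *Let $L=2$, with parts that may contain cycles. Suppose that*

1. $U_1\cap U_2\neq\{0\}$,
2. $\dim U>\min(\dim U_1,\dim U_2)$.

*Then $\kappa(T^{-1/2}K)\ge\sqrt2$.*

*Proof.* Say $\dim U_2<\dim U$, and take nonzero $z\in U_1\cap U_2$ and $u\in U\cap U_2^\perp$. Then $\Pi z=2z$ and $\|\Pi u\|=\|\Pi_1u\|\le\|u\|$, so (1) gives $\kappa(\Pi)\ge2$. ∎

Commuting projections attain this bound.

**Theorem 2.** *Suppose that a partition into two forests satisfies*

1. $\Pi_1\Pi_2=\Pi_2\Pi_1$,
2. $\ker(\Pi_1\Pi_2)\setminus\ker\Pi\ne\emptyset$,
3. $U_1\cap U_2\ne\{0\}$.

*Then the positive eigenvalues of $\Pi$ are exactly $1$ and $2$, so $\kappa(T^{-1/2}K)=\sqrt2$.*

*Proof.* Every vector splits as

$$v=\Pi_1\Pi_2v+\Pi_1(I-\Pi_2)v+(I-\Pi_1)\Pi_2v+(I-\Pi_1)(I-\Pi_2)v .$$

The factors commute, so the four terms have degrees $2,1,1,0$. Degree $2$ occurs by condition 3. For $v$ as in condition 2, the first term vanishes and $v$ differs from the last, so degree $1$ occurs too. The counting rule finishes the proof. ∎

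For nested forests, the rule applies with any number of parts.

**Theorem 3.** *Suppose that a partition into $L$ nonempty forests satisfies*

$$U_1=\dots=U_{\hat l}\supsetneq U_{\hat l+1}\supseteq\dots\supseteq U_{L+1}:=\{0\}.$$

*Then the positive eigenvalues of $\Pi$ are exactly the indices $k\in\{1,\dots,L\}$ with $U_k\ne U_{k+1}$. In particular, $\kappa(T^{-1/2}K)=\sqrt{L/\hat l}$.*

*Proof.* Choose an orthonormal basis of $U_L$ and extend it successively to orthonormal bases of $U_{L-1},\dots,U_1$ and $U_0:=\mathbb R^{\mathcal V}$. The vectors added at $U_k$ have degree $k$, so the counting rule gives the first claim. The least such index is $\hat l$ and the greatest is $L$. ∎

### 3.2 Two Classes of Forest Preconditioners

#### 3.2.1 Chains on Regular Grids

The regular grid is a Cartesian product of unweighted paths. Its $N=n_1\cdots n_d$ vertices are the integer points $x$ with $1\le x_l\le n_l$, and its edges join points at distance one. The *chain partition* places the edges in direction $l$ in $\mathcal E_l$. Each chain in that direction has $n_l$ vertices and $n_l-1$ edges, so $|\mathcal E_l|=N(1-1/n_l)$.

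**Theorem 4.** *Consider a regular grid with all $n_l\ge3$, and let $n=\max_l n_l$. Without preconditioning,*

$$\kappa(K)\ \ge\ \frac{\sqrt{2d\,n(n+1)}}{3}\ >\ \frac{\sqrt d\,n}{\sqrt{\pi^2/2}}. \tag{3}$$

*For the chain partition, the eigenvalues of $\Pi$ are exactly $0,1,\dots,d$, so*

$$\kappa(T^{-1/2}K)=\sqrt d. \tag{4}$$

The case $d=2$ contains [2, Theorem 4]. The extension to other $d$, with the right-hand bound in (3), is stated there without proof.

*Proof.* For (3), assume $n=n_1$. Here $K=\nabla$, whose kernel consists of the constants. Take

$$z(x)=(-1)^{x_1+\dots+x_d},\qquad u(x)=x_1-\tfrac{n+1}{2}.$$

The vector $z$ changes by $2$ across every edge, so $\|Kz\|^2/\|z\|^2=4|\mathcal E|/N\ge 8d/3$. The vector $u$ has mean zero, with $\|u\|^2=N(n^2-1)/12$ and $\|Ku\|^2=|\mathcal E_1|=N(n-1)/n$. By (1),

$$\kappa(K)^2\ge\frac{8d}{3}\cdot\frac{n(n+1)}{12}=\frac{2d\,n(n+1)}{9}.$$

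The second inequality in (3) holds because $\pi>3$.

For (4), note that $U_l^\perp=\ker\nabla_l$ consists of the functions that are constant on each chain in direction $l$. Hence $U_l$ consists of those that sum to zero on each such chain. Every function of one variable is a constant plus a function of sum zero. Therefore $\mathbb R^{\mathcal V}$ is spanned by the products $f_1(x_1)\cdots f_d(x_d)$ in which each factor is either $1$ or a nonzero function of sum zero. The degree of such a product is its number of zero-sum factors. This takes every value from $0$ to $d$, and the counting rule gives (4). ∎

*Optimality.* For $d=2$, no partition into two forests does better than the chains. Indeed, $r:=\dim U=N-1$ and $|\mathcal E|=2N-n_1-n_2$ satisfy $r<|\mathcal E|<2r$. Any partition into two forests has $\dim U_1+\dim U_2=|\mathcal E|$, so both hypotheses of Theorem 1 hold.

*Weights.* The spaces $U_l$ do not depend on $\omega$, so (4) holds for all positive weights. Bound (3), like its counterpart in [2], concerns the unweighted grid.

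#### 3.2.2 Nested Forests on General Graphs

The greedy construction of [2] shows that Theorem 3 applies to every graph with an edge. Let $\mathcal E_l$ be a maximal forest among the edges outside $\mathcal E_1\cup\dots\cup\mathcal E_{l-1}$, and continue until no edges remain. The ends of any edge available at step $l$ are joined by a path in $\mathcal E_l$, so its row of $\nabla$ is a signed sum of rows of $\nabla_l$. Thus $U_{l+1}\subseteq U_l$.

## 4 Comparison with the Earlier Proofs

Both treatments start from identity (2). They then proceed as follows.

| Statement | Proof in [2] | Proof here |
|---|---|---|
| Theorem 1 | Two applications of Weyl's inequality | Two test vectors |
| Theorem 2 | The upper bound from the proof of Theorem 1, then expansion and minimization of $\langle v,\Pi^3v\rangle/\Vert\Pi v\Vert^2$ | Counting rule |
| Theorem 3 | Two variational bounds, identification of $\operatorname{ran}\Pi$, and two equality cases (likewise in [3]) | Counting rule |
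| Theorem 4, bound (3) | The spectrum of a path, the spectrum of a Cartesian product, and a cosine estimate | Two test vectors |
| Theorem 4, identity (4) | Kronecker formulas for the projections, three hypothesis checks, and Theorem 2 | Counting rule |

The earlier proof of Theorem 3 is already only a few lines long. The gain there is that one basis extension replaces both estimates and both equality cases, and also finds the intermediate eigenvalues. The largest saving is in Theorem 4, which now needs neither Theorem 2 nor any known graph spectrum.

## 5 Conclusion

The exact condition numbers in [2] are square roots of ratios of integers because the eigenvalues of $\Pi$ count forests. In the commuting, nested and chain cases, there is a basis whose vectors are each either fixed or annihilated by every $\Pi_l$. Exhibiting such vectors proves the three formulas, and inequality (1) supplies both lower bounds.
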